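\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\bx}{\mathbf x}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\MSE}{MSE}

\title{Adversarial Training in Kernel Regression\\ at Every Scale of the Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training and noise augmentation ask a regression function to fit each label on a neighborhood of its input. For kernel regression with perturbation size $\eps$ and ridge parameter $\lambda$, Zhang and Li found the limits of these estimators for $\lambda\gg\eps^3$ (augmentation) and $\eps^{2.5}\ll\lambda\ll\eps$ (Euclidean attacks), and stated a conjecture for smaller $\lambda$. We prove a limiting formula that covers every polynomial scale of $\lambda$ and every compact perturbation set, with optimal error exponents. The transitions occur at $\lambda\asymp\eps^2,\eps^4,\eps^6,\dots$, and each is described by a finite-dimensional convex problem. At polynomial scales, the conjecture holds at order $k$ exactly when no nonzero polynomial of degree at most $k$ vanishes on the perturbation set. For the Gaussian kernel, the test error on a sufficiently wide domain grows exponentially with the number of transitions passed. For Mat\'ern kernels of non-integer smoothness the transitions stop, and the formula holds uniformly down to $\lambda=0$.
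\end{abstract}

\section{Introduction}
Training on perturbed inputs is the standard way to make a predictor robust \cite{Madry}. It is also known to overfit: the robust test error can rise when training is continued for too long \cite{Rice}. Zhang and Li \cite{ZL} proposed an explanation in kernel ridge regression. They fixed the data and let the perturbation size $\eps$ and the ridge parameter $\lambda$ tend to zero. As $\lambda$ falls below $\eps^2$, the estimator moves from the ordinary interpolant to one whose gradient vanishes at the data.

Their main result approximates the augmented estimator with error $O(\eps^3/\lambda+\eps)$, and the estimator trained against Euclidean attacks with error $O(\eps^{2.5}/\lambda+\lambda)$. These bounds do not determine the estimators for smaller $\lambda$, where overfitting should be strongest. For that range Zhang and Li conjectured that the derivatives of order $k$ vanish at the data once $\lambda=o(\eps^{2k})$, and suggested that the norm then grows. This paper makes the following contributions.
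\begin{itemize}
\item We prove a limiting formula of every order $m$, for arbitrary compact perturbation sets. For smooth kernels its error is $O(\eps^{2m+2}/\lambda+\eps)$ for augmentation and $O(\eps^{2m+2}/\lambda+\sqrt\eps)$ for adversarial training. None of these exponents can be improved in general. Kernels of finite smoothness are also covered.
\item At first order, the terms $\eps^3/\lambda$ and $\eps^{2.5}/\lambda$ of \cite{ZL} both become $\eps^4/\lambda$. For Euclidean attacks with $\lambda\asymp\eps^2$, the error drops from $\sqrt\eps$ to $\eps$, and to $\eps^2$ when the limit has nonzero gradients at the data.
\item We characterize the perturbation sets for which the conjecture holds. It holds for solid balls and fails for spheres.
\item We show that the resulting overfitting can be exponentially large for the Gaussian kernel, is bounded for Mat\'ern kernels, and disappears for the Laplace kernel.
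\end{itemize}

\subsection{Existing works}
\textbf{Small perturbations as penalties.} To leading order, input noise acts as a gradient penalty \cite{Bishop}, and so does an adversarial attack \cite{SG}. The analysis of \cite{ZL} makes this precise in a reproducing kernel Hilbert space (RKHS). It is the closest earlier work, and we know of no sharper result on this limit.

\textbf{Adversarial training and interpolation.} Ribeiro et al.\ show that linear adversarial training with a small radius returns a minimum-norm interpolant \cite{R1}, and study kernel methods with attacks in feature space \cite{R2}. In both cases the prediction is linear in the perturbation, so no higher derivatives appear. The papers \cite{Hou,PY} study the adversarial risk of kernel and interpolating estimators as the sample size grows, which is a different limit.

\textbf{Flat limits and coalescing points.} Regimes indexed by powers of a small parameter are known for Gaussian process regression with a widening kernel \cite{BATU}. Usevich and Barthelm\'e \cite[Lemma 2.14]{UB} compute the limit of $A(\eps)(A(\eps)+\tau\eps^sI)^{-1}$ for an analytic family of symmetric matrices. For an analytic kernel and finitely many augmented points, this describes the fitted values up to $o(1)$. We need estimates in the RKHS norm that are uniform in $\lambda$, and the adversarial estimator is not a linear smoother. For finite perturbation sets, the limiting interpolation conditions found below are those of the least interpolation of de Boor and Ron \cite{dBR}.

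\textbf{Perturbation theory.} Our paths and normal form adapt the Jordan chains and local Smith form of matrix functions \cite{GLR}. Square-root stability of minimizers is a familiar feature of nonsmooth optimization \cite{BS}. Here it has to be proved uniformly in a problem whose strong convexity degenerates at several rates.

\subsection{Outline of the paper}
Section~\ref{sec:back} fixes the setting. Section~\ref{sec:main} states the limiting formula and discusses the conjecture. Section~\ref{sec:cases} treats optimality and the Gaussian and Mat\'ern kernels. Section~\ref{sec:concl} concludes, and Section~\ref{sec:proof} contains the proofs.

\section{Background}\label{sec:back}
Fix distinct inputs $\bx_1,\dots,\bx_n\in\R^p$ and labels $y_1,\dots,y_n\in\R$. Let $\calH$ be the RKHS of a continuous kernel $K$ on $\R^p$, so that $f(\bx)=\ip f{K_\bx}$. Let $\Delta\subset\R^p$ be nonempty and compact, and let $\nu$ be a probability measure with support $\Delta$. For $\lambda>0$, the standard, augmented and adversarial estimators are
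\begin{align*}
\hat f_\lambda&=\argmin_{f\in\calH}\ \frac1n\sum_{i=1}^n(f(\bx_i)-y_i)^2+\lambda\|f\|^2,\\
\hat f^{(aug)}_\lambda&=\argmin_{f\in\calH}\ \frac1n\sum_{i=1}^n\int(f(\bx_i+\eps u)-y_i)^2\,d\nu(u)+\lambda\|f\|^2,\\
\hat f^{(adv)}_\lambda&=\argmin_{f\in\calH}\ \frac1n\sum_{i=1}^n\max_{u\in\Delta}\,(f(\bx_i+\eps u)-y_i)^2+\lambda\|f\|^2.
\end{align*}
A statement about $\hat f^{(a)}_\lambda$ applies to each of the last two.

\textbf{Notation.} Let $E=L^2(\nu)^n$ for augmentation and $E=C(\Delta)^n$ for adversarial training, with norm $\|r\|^2=\frac1n\sum_i\|r_i\|^2$. Unmarked norms are those of the space in which the argument lies. Define $A_\eps:\calH\to E$ by $(A_\eps f)_i(u)=f(\bx_i+\eps u)$, and regard $y$ as a tuple of constant functions. Then $\hat f^{(a)}_\lambda$ minimizes
\[
\calL(f)=\|A_\eps f-y\|^2+\lambda\|f\|^2 .
\]
Positive constants $C,c,\eps_0$, and those implied by $O(\cdot)$, may depend on the kernel, the data, $\Delta$, $\nu$ and the order of expansion. They never depend on $\eps$ or $\lambda$.

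\textbf{Assumptions.} Fix an integer $m\ge0$ and $\gamma\in(0,1]$. The first assumption is a Taylor expansion at the data.
\begin{itemize}
\item[(A1)] There are $T_{i,\alpha}\in\calH$ such that $\|K_{\bx_i+\delta}-\sum_{|\alpha|\le m}\delta^\alpha T_{i,\alpha}\|\le C\|\delta\|^{m+\gamma}$ for small $\delta$.
\end{itemize}
Thus $\ip f{T_{i,\alpha}}$ is the Taylor coefficient $\partial^\alpha f(\bx_i)/\alpha!$. With $(D_jf)_i(u)=\sum_{|\alpha|=j}\ip f{T_{i,\alpha}}u^\alpha$, we have, in operator norm,
\begin{equation}\label{eq:expand}
A_\eps=\sum_{j=0}^m\eps^jD_j+O(\eps^{m+\gamma}).
\end{equation}
A \emph{path from $f_0$} is a polynomial $f_0+\eps f_1+\eps^2f_2+\cdots$ with coefficients in $\calH$. Its residual is
\[
A_\eps\sum_l\eps^lf_l-y=\sum_{j=0}^m\eps^j\xi_j+O(\eps^{m+\gamma}),\qquad
\xi_0=D_0f_0-y,\quad \xi_j=\sum_{l=0}^jD_{j-l}f_l\quad(j\ge1).
\]
Put $V_{-1}=\calH$. For $0\le k\le m$, let $V_k$ be the set of starting points of paths with $\xi_0=\dots=\xi_k=0$ in $E$. The second assumption says that the labels can be fitted to order $m$.
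\begin{itemize}
\item[(A2)] $V_m$ is nonempty.
\end{itemize}
This holds if some $f\in\calH$ takes the values $y_i$ and has zero Taylor coefficients of orders $1,\dots,m$ at the data. In particular it holds if the $T_{i,\alpha}$ are linearly independent, which is what the proof in \cite{ZL} uses for $m=1$. If (A1) and (A2) hold for $(m,\gamma)$, they hold for $(k,1)$ whenever $k<m$.

\section{Main result}\label{sec:main}
Assume (A1) and (A2). For $0\le k\le m$ and $f\in V_{k-1}$, let
\[
N_k(f)=\min\{\|\xi_k\|:\ \text{paths from $f$ with }\xi_0=\dots=\xi_{k-1}=0\}.
\]
Then $V_k=\{f\in V_{k-1}:N_k(f)=0\}$. For $\tau>0$ define
\[
h_k=\argmin_{f\in V_k}\|f\|,\qquad g_{k,\tau}=\argmin_{f\in V_{k-1}}\ N_k(f)^2+\tau\|f\|^2 .
\]
Section~\ref{sec:proof} shows that these minima exist and reduce to finite-dimensional problems. They do not involve $\eps$. We have $g_{0,\lambda}=\hat f_\lambda$, and $g_{k,\tau}$ moves from $h_{k-1}$ to $h_k$ as $\tau$ decreases from $\infty$ to $0$, where $h_{-1}=0$. The \emph{limiting formula of order $m$} is
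\begin{equation}\label{eq:G}
G^{(m)}_\lambda=\hat f_\lambda+\sum_{k=1}^m\big(g_{k,\lambda/\eps^{2k}}-h_{k-1}\big).
\end{equation}
In the usual case the penalty $N_k$ is an error of best polynomial approximation.

\begin{prop}\label{prop:explicit}
If the $T_{i,\alpha}$ are linearly independent, then for $1\le k\le m$,
\[
N_k(f)^2=\frac1n\sum_{i=1}^n\ \min_{\deg Q<k}\|(D_kf)_i-Q\|^2,
\]
with the norm of $L^2(\nu)$ or $C(\Delta)$. For $k=1$, independence of the $K_{\bx_i}$ is enough.
\end{prop}

For example, $N_1(f)^2=\frac1n\sum_i\nabla f(\bx_i)^T\Gamma\,\nabla f(\bx_i)=:\ip f{\Sigma f}$, where $\Gamma$ is the covariance of $\nu$ for augmentation and $\Gamma=I$ for attacks in the Euclidean unit ball. If $P$ projects onto the orthogonal complement of the $K_{\bx_i}$, then
\[
g_{1,\tau}=h_0-(P\Sigma P+\tau I)^{-1}P\Sigma h_0 .
\]
So $G^{(1)}_\lambda$ agrees up to $O(\eps^2)$ with the formula of \cite{ZL}, when the correction there is given the sign it has in their perturbation lemma.

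\subsection{Deterministic result for the augmented estimator}
\begin{thm}[Augmented estimator, all orders]\label{thm:aug}
Assume (A1) and (A2). The following hold for all $\eps\le\eps_0$ and $\lambda>0$.

(a) $\displaystyle\big\|\hat f^{(aug)}_\lambda-G^{(m)}_\lambda\big\|\le C\big(\eps^{2m+2\gamma}/\lambda+\eps^\gamma\big)$.

(b) $\displaystyle\big\|\hat f^{(aug)}_\lambda-h_m\big\|\le C\big(\eps^{2m+2\gamma}/\lambda+\lambda/\eps^{2m}\big)$.

(c) If $\lambda\ge\eps^{2m+2\gamma}$ and $0\le k\le m$, then $\dist(\hat f^{(aug)}_\lambda,V_k)\le C(\lambda/\eps^{2k}+\eps^\gamma)$.
\end{thm}

The case $m=\gamma=1$ is the setting of \cite{ZL}, except that the noise need not be centered. There (a) replaces $\eps^3/\lambda$ by $\eps^4/\lambda$, and (c) replaces the term $\sqrt{\lambda/\eps^2}$ in their bound for the projected estimator by $\lambda/\eps^2$.

\textbf{Outline of the proof.} A change of variables within $O(\eps)$ of the identity splits $\calH$ into orthogonal blocks, with $A_\eps$ of size $\eps^k$ on block $k$. The optimality condition bounds the residual at all scales at once. It also shows that the residual is almost orthogonal to everything the lower blocks can produce. This decouples the blocks, and block $k$ gives the $k$th term of \eqref{eq:G}.

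\begin{remark}[Unbounded noise]
The proof uses (A1) only through \eqref{eq:expand}. It therefore covers any $\nu$ with a finite moment of order $2m+2\gamma$, provided (A1) holds for all $\delta$.
\end{remark}

\begin{remark}[The restriction in (c)]
Some lower bound on $\lambda$ is needed in general. Take $n=p=1$, $\bx_1=0$, $y_1=1$, $\Delta=\{-1,0,1\}$ and $\calH=\mathrm{span}\{1+x^2,x,x^3+x^4\}$, with $m=1$. As $\lambda\to0$ the estimator tends to the unique exact fit $1+x+x^2-\eps^{-2}(x^3+x^4)$, whose derivative at $0$ is $1$ for every $\eps$.
\end{remark}

\subsection{Deterministic result for the adversarial estimator}
The next theorem requires neither convexity nor symmetry of $\Delta$.

\begin{thm}[Adversarial estimator, all orders]\label{thm:adv}
Assume (A1) and (A2). For all $\eps\le\eps_0$ and $\lambda>0$,
\[
\big\|\hat f^{(adv)}_\lambda-G^{(m)}_\lambda\big\|\le C\big(\eps^{2m+2\gamma}/\lambda+\eps^{\gamma/2}\big).
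\]
Parts (b) and (c) of Theorem~\ref{thm:aug} hold unchanged for $\hat f^{(adv)}_\lambda$.
\end{thm}

For the Euclidean ball, the first-order formula is more accurate.

\begin{thm}[Euclidean attacks]\label{thm:ball}
Let $\Delta$ be the Euclidean unit ball. Suppose that $\bx\mapsto K_\bx$ has a Lipschitz derivative near the data, that the $K_{\bx_i}$ are linearly independent, and that $V_1\neq\emptyset$. Put $\tau=\lambda/\eps^2$.

(a) For all $\eps\le\eps_0$ and $\lambda>0$, $\ \|\hat f^{(adv)}_\lambda-G^{(1)}_\lambda\|\le C(\eps^4/\lambda+\eps)$.

(b) Suppose also that $\bx\mapsto K_\bx$ is $C^3$ near the data, and fix $\kappa>0$. With constants depending also on $\kappa$, if $\eps\le\eps_0$, $\lambda\le c\eps$ and $\min_i\|\nabla g_{1,\tau}(\bx_i)\|\ge\kappa\min(1,\tau)$, then
\[
\big\|\hat f^{(adv)}_\lambda-g_{1,\tau}\big\|\le C(\eps^4/\lambda+\eps^2),\qquad
\big\|\hat f^{(adv)}_\lambda-G^{(1)}_\lambda\big\|\le C(\eps^4/\lambda+\lambda).
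\]
\end{thm}

The last bound should be compared with $C(\eps^{2.5}/\lambda+\lambda)$ in \cite{ZL}, whose proof takes these gradients to be of order one.

\textbf{Outline of the proof.} We use the same blocks as before. The worst-case perturbation may be non-unique and unstable, so we work with a subgradient of the loss. After rescaling, it is an approximate subgradient of $N_k^2$ on block $k$, and monotonicity gives Theorem~\ref{thm:adv}. For the ball, the subgradient at each input is a signed measure that typically concentrates near two antipodal points. Computing its moments gives Theorem~\ref{thm:ball}.

\subsection{Discussion}
\textbf{Dependence on the order of $\eps$.} Suppose that (A1) and (A2) hold for every $m$. For each $k\ge0$, as $\eps\to0$:
\begin{enumerate}
\item If $\lambda=\tau\eps^{2k}$ with $\tau$ fixed, then $\hat f^{(a)}_\lambda\to g_{k,\tau}$.
\item If $\eps^{2k+2}\ll\lambda\ll\eps^{2k}$, then $\hat f^{(a)}_\lambda\to h_k$. At $\lambda=\eps^{2k+1}$ the error is $O(\eps)$.
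\end{enumerate}

\textbf{The conjecture for small $\lambda$.} At polynomial scales, the conjecture of \cite{ZL} is decided by the geometry of $\Delta$.

\begin{cor}\label{cor:conj}
For $k\ge1$ and either estimator, the following are equivalent.

(i) No nonzero polynomial of degree at most $k$ vanishes on $\Delta$.

(ii) For all kernels and data satisfying (A1) and (A2) for every $m$, and every $\lambda=o(\eps^{2k})$ bounded below by a power of $\eps$, we have $\ip{\hat f^{(a)}_\lambda}{T_{i,\alpha}}\to0$ for all $i$ and $1\le|\alpha|\le k$.
\end{cor}

Thus the conjecture holds at every order when $\Delta$ has an interior point. It fails at order two for the unit sphere, even with the Gaussian kernel $e^{-\|\bx-\bx'\|^2/2}$. Indeed, for $n=1$ and $y_1=1$ the function $e^{\eps^2/2}K_{\bx_1}$ fits exactly. Truncating its series in $\eps$ shows that $h_k=h_0=K_{\bx_1}$ for all $k$, and this function has Hessian $-I$ at $\bx_1$.

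\textbf{Attacks and noise differ beyond first order.} At first order, a Euclidean attack has the same penalty as noise with identity covariance. At second order, Proposition~\ref{prop:explicit} gives
\[
N_2(f)^2=\frac1{16n}\sum_{i=1}^n\big(\lambda_{\max}(H_i)_++\lambda_{\max}(-H_i)_+\big)^2,\qquad H_i=\nabla^2f(\bx_i),
\]
because an even function on the ball has a constant best affine approximation. For $p\ge2$ this is not a quadratic form, so no noise distribution has the same penalty.

\section{Special cases}\label{sec:cases}
\subsection{Optimality of the exponents}
For smooth kernels ($\gamma=1$), each exponent in Theorem~\ref{thm:aug}(a) and Theorem~\ref{thm:adv} is best possible.

\begin{thm}[Lower bounds]\label{thm:sharp}
(a) If (A1) and (A2) hold for $(m+1,1)$ and $h_{m+1}\ne h_m$, then $\|\hat f^{(a)}_\lambda-G^{(m)}_\lambda\|\ge c\,\eps^{2m+2}/\lambda$ for $\eps^{2m+2}\le\lambda\le c\,\eps^{2m+3/2}$.

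(b) There is a one-point problem with a polynomial kernel and centered noise in which $\|\hat f^{(aug)}_\lambda-G^{(1)}_\lambda\|\ge c\eps$ for $\lambda=\eps^2$ and small $\eps$.

(c) For every $q\in(1,\infty)$ there is a one-point problem with a polynomial kernel and a symmetric convex body $\Delta\subset\R^3$ in which $\|\hat f^{(adv)}_\lambda-G^{(1)}_\lambda\|\ge c\,\eps^{q/(2q-1)}$ for $\lambda=\eps^2$ and small $\eps$.
\end{thm}

The exponent in (c) tends to $1/2$ as $q\to\infty$.

\subsection{Gaussian kernel}
Let $K(\bx,\bx')=e^{-\|\bx-\bx'\|^2/2}$. Suppose that $\Delta$ contains a ball and, for augmentation, that $\nu$ dominates a positive multiple of Lebesgue measure on that ball. Then $h_k$ is the minimum-norm interpolant whose derivatives of orders $1,\dots,k$ vanish at the data. For a test distribution $\mathbb P$, a target $f^*\in L^2(\mathbb P)$ and a set $\mathcal S$, write $\MSE(f)=\int(f-f^*)^2d\mathbb P$ and $\Lip(f)=\sup_{\mathcal S}\|\nabla f\|$.

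\begin{thm}[Gaussian kernel]\label{thm:gauss}
(a) Fix $k\ge1$. For all $\eps\le\eps_0$, all $\lambda>0$ and $1\le|\alpha|\le k$,
\[
|\partial^\alpha\hat f^{(a)}_\lambda(\bx_i)|\le C(\lambda/\eps^{2k}+\eps).
\]

(b) Let $y_1\ne y_2$, let $\mathcal S$ be the ball of radius $32n\|\bx_2-\bx_1\|$ about $\bx_1$, and let $\mathbb P$ have a density bounded away from zero on $\mathcal S$. There is $c>0$ such that for all large $k$, along $\lambda=\eps^{2k+1}$,
\[
\lim_{\eps\to0}\|\hat f^{(a)}_\lambda\|\ge(ck)^{k/2},\qquad
\lim_{\eps\to0}\MSE(\hat f^{(a)}_\lambda)\ge4^k,\qquad
\lim_{\eps\to0}\Lip(\hat f^{(a)}_\lambda)\ge2^k .
\]
\end{thm}

Part (a) proves the conjecture for this kernel with no lower bound on $\lambda$. Part (b) gives unbounded overfitting on a fixed data set, even with noiseless labels. The standard estimator, in contrast, satisfies $\|\hat f_\lambda\|\le\|h_0\|$ for all $\lambda$.

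\subsection{Mat\'ern kernels}
The RKHS of the Mat\'ern kernel of smoothness $s-p/2$ is the Sobolev space $H^s(\R^p)$. Here we allow $\lambda=0$, where the estimator is the minimizer of least norm and $G^{(m)}_0=h_m$.

\begin{thm}[Mat\'ern kernels]\label{thm:sob}
Let $\calH=H^s(\R^p)$ with an equivalent Hilbert norm, where $s-p/2=m+\gamma$ and $0<\gamma<1$. For every compact $\Delta$,
\[
\lim_{\eps\to0}\ \sup_{\lambda\ge0}\ \big\|\hat f^{(a)}_\lambda-G^{(m)}_\lambda\big\|=0 .
\]
\end{thm}

In particular the ridgeless estimators converge to $h_m$. For the Laplace kernel $m=0$, so both estimators approach standard kernel regression uniformly in $\lambda$.

\section{Conclusion}\label{sec:concl}
For small perturbations, the regularization path of adversarial or augmented kernel regression passes through the interpolants $h_0,h_1,h_2,\dots$, of which \cite{ZL} identified the first two. The perturbation set determines which derivatives vanish, and the smoothness of the kernel determines how long the sequence is.

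As in \cite{ZL}, the constants depend on the data, and we do not treat growing $n$. We also leave open the orders at which (A2) fails, and the best rate for the Euclidean ball beyond first order.

\section{Proof}\label{sec:proof}
Throughout, $\eps$ is small, $\omega=\eps^\gamma\ge\eps$ and $\tau_k=\lambda/\eps^{2k}$.

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
By independence, the Taylor coefficients of $f_1,\dots,f_k$ at the data can be prescribed freely. The term $D_af_l$ occurs only in $\xi_{a+l}$. Hence $\xi_j-D_jf_0$ ranges over all $n$-tuples of polynomials of degree less than $j$, independently for $j=1,\dots,k$. For $k=1$ only the values $f_1(\bx_i)$ are involved.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:aug} and~\ref{thm:adv}}
\textbf{Step 1: a normal form.} Let $\xi_j^0$ and $W_k$ denote $\xi_j$ and $V_k$ for zero labels. Let $J$ be the span of the $T_{i,\alpha}$. Every $D_j$ vanishes on $J^\perp$, so each $W_k$ is a linear space containing $J^\perp$. It is therefore closed, with finite codimension. Each $V_k$ is a translate of $W_k$, so $h_k$ exists and $V_k=h_m+W_k$. Put $U_k=W_{k-1}\cap W_k^\perp\subset J$. Then
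\[
\calH=U_0\oplus\dots\oplus U_m\oplus W_m
\]
orthogonally. We write $v=v_0+\dots+v_m+v_*$ for the corresponding decomposition of a vector $v$. Since $h_k$ is the projection of $h_m$ onto $W_k^\perp$, the components of $h_m$ are $a_k=h_k-h_{k-1}\in U_k$ and $0\in W_m$.

Let $S_k\subset E$ be the set of values of $\xi^0_k$ over all paths with $\xi_0^0=\dots=\xi^0_{k-1}=0$, and let $S_{-1}=\{0\}$. These are finite-dimensional linear spaces.

\begin{lemma}[Normal form]\label{lem:normal}
There are injective linear maps $L_k:U_k\to E$, operators $M_\eps=I+O(\eps)$ on $\calH$ and vectors $h^\eps=h_m+O(\eps)$ with the following properties.

(i) $S_k=L_0U_0\oplus\dots\oplus L_kU_k$ is a direct sum.

(ii) The function $|w|_k=\dist(L_kw,S_{k-1})$ is a norm on $U_k$, and $N_k(h_m+v)=|v_k|_k$ for $v\in W_{k-1}$.

(iii) $A_\eps M_\eps w=\eps^kL_kw+O(\eps^k\omega\|w\|)$ for $w\in U_k$. Also $A_\eps M_\eps w=O(\eps^m\omega\|w\|)$ for $w\in W_m$, and $A_\eps h^\eps-y=O(\eps^m\omega)$.
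\end{lemma}

\begin{proof}
Let $h^\eps$ be a path from $h_m$ with $\xi_0=\dots=\xi_m=0$. For each $w$ in a basis of $U_k$, let $M_\eps w$ be a path from $w$ with $\xi^0_j=0$ for $j<k$, and let $L_kw$ be its coefficient $\xi^0_k$. For each $w$ in a basis of $W_m\cap J$, let $M_\eps w$ be a path from $w$ with $\xi^0_j=0$ for $j\le m$. Put $M_\eps=I$ on $J^\perp$ and extend linearly. Then (iii) follows from \eqref{eq:expand}.

Two paths with the same starting point differ by $\eps$ times a path, and multiplication by $\eps$ shifts the coefficients $\xi^0_j$ by one place. Hence $S_{k-1}\subset S_k$. For the same reason, given $f\in V_{k-1}$, the values of $\xi_k$ over paths from $f$ with $\xi_0=\dots=\xi_{k-1}=0$ form exactly one coset of $S_{k-1}$. For $f=h_m+v$ with $v\in W_{k-1}$, the path $h^\eps+M_\eps v$ shows that this coset is $L_kv_k+S_{k-1}$. This proves the formula in (ii).

With zero labels, the same argument gives $S_k=L_kU_k+S_{k-1}$. If $w\in U_k$ and $L_kw\in S_{k-1}$, then the coset belonging to $w$ contains $0$. So $w\in W_k$, which forces $w=0$. This proves the remaining claims.
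\end{proof}

\textbf{Step 2: the limiting formula in blocks.} By (ii) and orthogonality, $g_{k,\tau_k}=h_k+z_k$, where
\begin{equation}\label{eq:z}
z_k=\argmin_{z\in U_k}\ |z|_k^2+\tau_k\|a_k+z\|^2,\qquad\text{and so}\qquad G^{(m)}_\lambda=h_m+\sum_{k=0}^mz_k .
\end{equation}
Comparison with $z=0$ gives $\|a_k+z_k\|\le\|a_k\|$, and hence $\|G_\lambda^{(m)}\|\le\|h_m\|$. Comparison with $z=-a_k$ gives $\tau_k\|a_k+z_k\|^2\le|a_k|_k^2-|z_k|_k^2\le C\|a_k+z_k\|$. Differentiating along the ray through $z_k$ gives $|z_k|_k^2=-\tau_k\ip{a_k+z_k}{z_k}$, so $\|z_k\|\le C\tau_k\|a_k+z_k\|$. Therefore
\begin{equation}\label{eq:zb}
\|z_k\|\le C\tau_k,\qquad \frac{\|a_k\|}{1+C\tau_k}\le\|a_k+z_k\|\le\frac C{\tau_k}.
\end{equation}

\textbf{Step 3: bounds on the residual.} Let $f=\hat f^{(a)}_\lambda$, $r=A_\eps f-y$ and $\rho=\|r\|$. From $\calL(f)\le\calL(h^\eps)$ we get $\|f\|^2\le C(1+\omega^2/\tau_m)$. If $\tau_m<\omega^2$, this already proves Theorem~\ref{thm:aug}(a),(b) and their adversarial versions. So assume $\tau_m\ge\omega^2$, that is, $\lambda\ge\eps^{2m+2\gamma}$. Then $\|f\|\le C$.

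Write $f=h^\eps+M_\eps v$ and $\sigma=\sum_k\eps^k\|v_k\|$. Then $\|v\|\le C$, and by (iii),
\begin{equation}\label{eq:r}
f=h_m+v+O(\eps),\qquad r=\sum_{k=0}^m\eps^kL_kv_k+O\big(\omega(\sigma+\eps^m)\big).
\end{equation}
By (i), the sum in \eqref{eq:r} has norm at least $c\sigma$. Absorbing the term $O(\omega\sigma)$ gives
\begin{equation}\label{eq:sigma}
\sigma\le C(\rho+\eps^m\omega).
\end{equation}

The function $\calL$ is continuous and convex. By the subdifferential chain rule there is $\mu\in E^*$ with
\begin{equation}\label{eq:opt}
\|\mu\|=\rho,\qquad\mu(r)=\rho^2,\qquad\lambda\ip fw=-\mu(A_\eps w)\quad\text{for all }w\in\calH .
\end{equation}
For augmentation, $\mu=\ip r\cdot$. Fix $k$, and put $\omega_k=\eps$ if $k<m$ and $\omega_m=\omega$. By (iii),
\[
\rho^2=\mu(r)=\sum_{j=0}^m\mu(A_\eps M_\eps v_j)+O(\rho\,\eps^m\omega).
\]
By \eqref{eq:opt}, a term with $j\le k$ is $O(\lambda\|v_j\|)=O(\lambda\eps^{-k}\sigma)$. By (iii), a term with $j>k$ is $O(\rho\,\eps^{k+1})$. With \eqref{eq:sigma} this gives
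\[
\rho^2\le C\lambda\eps^{-k}(\rho+\eps^k\omega_k)+C\rho\,\eps^k\omega_k .
\]
Dividing by $\rho$ when $\rho\ge\eps^k\omega_k$, we obtain the first of the bounds
\begin{equation}\label{eq:rho}
\rho\le C\eps^k(\tau_k+\omega_k),\qquad\rho\le C\eps^k(1+\eps\tau_k)\qquad(0\le k\le m).
\end{equation}
For $k\ge1$ the second bound is the first one at index $k-1$. For $k=0$ it follows from $\calL(f)\le\calL(0)$.

Next, test \eqref{eq:opt} with $M_\eps w$. For $w\in U_k$, (iii) and \eqref{eq:r} give
\begin{equation}\label{eq:block}
\big|\lambda\ip{a_k+v_k}w+\eps^k\mu(L_kw)\big|\le C(\lambda\eps+\eps^k\omega\rho)\|w\| .
\end{equation}
For $w=v_*$ they give $\lambda\|v_*\|\le C(\lambda\eps+\eps^m\omega\rho)$. Using \eqref{eq:sigma} and \eqref{eq:rho}, we conclude that
\begin{equation}\label{eq:v}
\|v_*\|\le C(\omega+\omega^2/\tau_m),\qquad\sum_{j\le k}\|v_j\|\le\eps^{-k}\sigma\le C(\tau_k+\omega).
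\end{equation}
Since $2\omega\le\tau_m+\omega^2/\tau_m$, this proves (b) for both estimators. Since $h_m+v-\sum_{j\le k}v_j\in V_k$, it also proves (c).

\textbf{Step 4: reduction to one block.} By \eqref{eq:z}, \eqref{eq:r} and \eqref{eq:v}, it remains to bound each $\|v_k-z_k\|$ by $C\omega$ for augmentation and by $C\sqrt\omega$ for adversarial training. Fix $k$ and write $\tau=\tau_k$.

If $\tau\le\omega$, both $v_k$ and $z_k$ are $O(\omega)$, by \eqref{eq:v} and \eqref{eq:zb}. If $\tau\ge1/\eps$, then \eqref{eq:block} and \eqref{eq:rho} give $\|a_k+v_k\|\le C(\eps+\eps^k\rho/\lambda)\le C\eps$, and \eqref{eq:zb} gives $\|a_k+z_k\|\le C\eps$.

Now let $\omega\le\tau\le1/\eps$, and put $\bar r=r/\eps^k$ and $\bar\mu=\mu/\eps^k$. By \eqref{eq:rho}, \eqref{eq:sigma} and \eqref{eq:r},
\begin{equation}\label{eq:E1}
\|\bar\mu\|=\|\bar r\|\le C\min(1,\tau),\qquad\bar r=L_kv_k+s+O(\omega),
\end{equation}
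where $s=\sum_{j<k}\eps^{j-k}L_jv_j\in S_{k-1}$ and $\|s\|\le C$. For $j<k$ and $w\in U_j$, \eqref{eq:block} at index $j$ gives
\[
|\bar\mu(L_jw)|\le C(\tau\eps^{k-j}+\omega\|\bar r\|)\|w\|\le C\tau\omega\|w\| .
\]
By (i), the restriction of $\bar\mu$ to $S_{k-1}$ thus has norm $O(\tau\omega)$. Together with \eqref{eq:block} at index $k$, this yields
\begin{equation}\label{eq:E2}
\bar\mu(L_kw+s')=-\tau\ip{a_k+v_k}w+O\big(\tau\omega(\|w\|+\|s'\|)\big)\qquad(w\in U_k,\ s'\in S_{k-1}).
\end{equation}

\textbf{Step 5: augmentation.} Let $\Pi$ be the orthogonal projector of $E$ onto $S_{k-1}^\perp$ and let $B=\Pi L_k$, so that $|w|_k=\|Bw\|\ge c\|w\|$. By \eqref{eq:E1}, $\bar\mu(Bw)=\ip{Bv_k}{Bw}+O(\omega\|w\|)$. Apply \eqref{eq:E2} with $s'=Bw-L_kw$, and subtract the equation $\ip{Bz_k}{Bw}+\tau\ip{a_k+z_k}w=0$ satisfied by $z_k$. The result is
\[
\ip{B(v_k-z_k)}{Bw}+\tau\ip{v_k-z_k}w=O\big((1+\tau)\omega\|w\|\big).
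\]
For $w=v_k-z_k$ the left side is at least $c(1+\tau)\|w\|^2$. So $\|v_k-z_k\|\le C\omega$, which proves Theorem~\ref{thm:aug}.

\textbf{Step 6: adversarial training.} Choose $s'\in S_{k-1}$ such that $x=L_kz_k+s'$ has norm $|z_k|_k$. Then $\|s'\|\le C$. The first two identities in \eqref{eq:opt} imply $\|x\|^2\ge\|\bar r\|^2+2\bar\mu(x-\bar r)$. By \eqref{eq:E1} and $\omega\le\tau$,
\[
|v_k|_k^2\le(\|\bar r\|+C\omega)^2\le\|\bar r\|^2+C\tau\omega .
\]
Evaluating $\bar\mu(x-\bar r)$ by \eqref{eq:E1} and \eqref{eq:E2}, we get
\[
|z_k|_k^2\ge|v_k|_k^2-2\tau\ip{a_k+v_k}{z_k-v_k}-C\tau\omega .
\]
The optimality condition for the convex problem \eqref{eq:z} gives
\[
|v_k|_k^2\ge|z_k|_k^2-2\tau\ip{a_k+z_k}{v_k-z_k}.
\]
The sum of the last two inequalities is $2\tau\|v_k-z_k\|^2\le C\tau\omega$. This proves Theorem~\ref{thm:adv}.\qed

\subsection{Proofs of Theorem~\ref{thm:ball} and Corollary~\ref{cor:conj}}
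\begin{lemma}\label{lem:res}
Let $B$ be a bounded finite-rank operator from a Hilbert space $W$ to another Hilbert space, and let $\tau>0$. If $e\in W$ satisfies $|\tau\ip ew+\ip{Be}{Bw}|\le\eta(\tau\|w\|+\|Bw\|)$ for all $w\in W$, then $\|e\|\le C\eta$, where $C$ depends only on $B$.
\end{lemma}
\begin{proof}
Take $w=(\tau I+B^*B)^{-1}e$. The left side equals $\|e\|^2$. Moreover $\tau\|w\|\le\|e\|$, and $\|Bw\|$ is at most $\|e\|$ divided by the least nonzero singular value of $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Use the notation above with $m=\gamma=1$, and put $g=g_{1,\tau}$. By \eqref{eq:zb}, $\|G^{(1)}_\lambda-g\|=\|z_0\|\le C\lambda$. Since $2\eps^2\le\eps^4/\lambda+\lambda$, the second bound in (b) follows from the first. If $\tau\le C'\eps$ for a fixed $C'$, then Theorem~\ref{thm:adv} (part (b)) and \eqref{eq:zb} give $\|f-g\|\le C\eps^4/\lambda$, which proves all claims. So assume $\tau\ge\eps$.

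Write $\mu(x)=\frac1n\sum_i\int x_i\,d\mu_i$ with signed measures $\mu_i$ on $\Delta$, and put $\rho_i=\|r_i\|_\infty$. The equalities in \eqref{eq:opt} force $\mu_i$ to have total variation $\rho_i$, with its positive part supported on $\{r_i=\rho_i\}$ and its negative part on $\{r_i=-\rho_i\}$. Put
\[
\pi_i=\int d\mu_i,\qquad q_i=\int u\,d\mu_i(u),\qquad b_i=\eps\nabla f(\bx_i).
\]
On $\Delta$ we have $r_i(u)=r_i(0)+b_i^Tu+O(\eps^2)$ and $\nabla r_i(u)=b_i+O(\eps^2)$.

\emph{The range $\lambda>\eps$.} If $r_i$ has a zero on $\Delta$, then $\rho_i=O(\eps)$. Otherwise $\pi_i=\pm\rho_i$, with the sign of $r_i$. In both cases $\pi_i=r_i(0)+O(\eps)$. Subtracting the normal equation of $\hat f_\lambda$ from \eqref{eq:opt} gives, for $e=f-\hat f_\lambda$,
\[
\lambda\ip ew+\frac1n\sum_ie(\bx_i)w(\bx_i)=\frac1n\sum_i(r_i(0)-\pi_i)w(\bx_i)+O(\eps\rho\|w\|).
\]
Here $\rho\le C\lambda$ by \eqref{eq:rho}, so Lemma~\ref{lem:res} gives $\|e\|\le C\eps$. Also $\|G_\lambda^{(1)}-\hat f_\lambda\|\le C/\tau\le C\eps$. This proves (a) in this range.

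\emph{The range $\eps\le\tau\le1/\eps$.} Put $t=\min(1,\tau)$, so that $\rho\le C\eps t$ by \eqref{eq:rho}. Testing \eqref{eq:opt} with a fixed function equal to $1$ at $\bx_i$ and to $0$ at the other inputs gives $|\pi_i|\le C(\lambda+\eps\rho)\le C\lambda$.

Let $Bw=n^{-1/2}(\nabla w(\bx_i))_i$, so that $N_1=\|B\cdot\|$ on $V_0$. For $w\in W_0$ put $R_iw(u)=w(\bx_i+\eps u)-\eps u^T\nabla w(\bx_i)$. Combining \eqref{eq:opt} with $\tau\ip gw+\ip{Bg}{Bw}=0$ gives
\[
\tau\ip{f-g}w+\ip{B(f-g)}{Bw}=\frac1{n\eps}\sum_i(b_i-q_i)^T\nabla w(\bx_i)-\frac1{n\eps^2}\sum_i\int R_iw\,d\mu_i .
\]
The component of $f-g$ orthogonal to $W_0$ is $O(\max_i|r_i(0)|)$. Apply Lemma~\ref{lem:res} on $W_0$ to the other component. It gives $\|f-g\|\le C\eta$ provided that, for all $i$ and $w\in W_0$,
\begin{equation}\label{eq:three}
|r_i(0)|\le C\eta,\qquad\|b_i-q_i\|\le C\eps(1+\tau)\eta,\qquad\Big|\int R_iw\,d\mu_i\Big|\le C\lambda\eta\|w\| .
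\end{equation}

For (a) we verify \eqref{eq:three} with $\eta=\eps$. The first and third bounds follow from $\rho_i\le C\eps t$ and $R_iw=O(\eps^2\|w\|)$. For the second, suppose first that $\mu_i$ has one sign. Then $\rho_i=|\pi_i|\le C\lambda$, so $q_i$ and $b_i$ are both $O(\lambda+\eps^2)$. If $\mu_i$ has both signs, then $\max r_i=-\min r_i=\rho_i$, and therefore
\begin{equation}\label{eq:both}
r_i(0)=O(\eps^2),\qquad\rho_i=\|b_i\|+O(\eps^2).
\end{equation}
If $\|b_i\|$ is at most a large constant times $\eps^2$, then $q_i$ and $b_i$ are $O(\eps^2)$. Otherwise $\nabla r_i$ has no zero on $\Delta$. With $\hat b_i=b_i/\|b_i\|$, every maximizer $u_+$ and every minimizer $u_-$ of $r_i$ then satisfies
\begin{equation}\label{eq:upm}
u_\pm=\pm\frac{\nabla r_i(u_\pm)}{\|\nabla r_i(u_\pm)\|}=\pm\hat b_i+O(\eps^2/\|b_i\|).
\end{equation}
Hence $q_i=\rho_i\hat b_i+O(\eps^2)=b_i+O(\eps^2)$. This proves (a).

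For (b) we may assume $\tau\ge C'\eps$ with $C'$ large, so that $\theta=\eps/t$ is small. We have just shown that $\|f-g\|\le C\eps$. Hence $\kappa\eps t/2\le\|b_i\|\le C\eps t$. For $c$ small and $C'$ large, $\|b_i\|$ exceeds any given multiple of $\lambda+\eps^2$. So we are in the last case above, and \eqref{eq:both} and \eqref{eq:upm} hold, the latter with error $O(\theta)$.

Let $H=\eps^2\nabla^2f(\bx_i)$. Then $\nabla r_i(u_\pm)=b_i\pm H\hat b_i+O(\eps^2\theta)$. Substituting this into \eqref{eq:upm} gives
\[
u_\pm=\pm\hat b_i+\zeta+O(\theta^2),\qquad\zeta=(I-\hat b_i\hat b_i^T)H\hat b_i/\|b_i\|=O(\theta).
\]
The shift $\zeta$ is the same for both signs. Since $\rho_i\theta$ and $\|b_i\|\theta$ are $O(\eps^2)$, it follows that
\begin{gather*}
2\rho_i=r_i(u_+)-r_i(u_-)=2\|b_i\|+O(\eps^2\theta),\\
q_i=\rho_i\hat b_i+\pi_i\zeta+O(\rho_i\theta^2)=b_i+O\big((\eps^2+\lambda)\theta\big),\\
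\int uu^Td\mu_i=\pi_i\hat b_i\hat b_i^T+O(\rho_i\theta)=O(\eps^2+\lambda).
\end{gather*}
Finally, $R_iw(u)=\frac12\eps^2u^T\nabla^2w(\bx_i)u+O(\eps^3\|w\|)$ and $\eps^2+\lambda\le2\lambda/t$. So \eqref{eq:three} holds with $\eta=\eps^2/t\le\eps^4/\lambda+\eps^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conj}]
Assume (i) and let $1\le j\le k$. If $\xi_j=0$ in $E$, then $\xi_j$ vanishes as a tuple of polynomials, and so does its part of degree $j$, which is $D_jf_0$. Thus every element of $V_k$ is orthogonal to $T_{i,\alpha}$ for $1\le|\alpha|\le k$. Part (c) of Theorems~\ref{thm:aug} and~\ref{thm:adv}, with $m$ large, gives (ii).

If (i) fails, some polynomial $Q$ of degree exactly $k$ vanishes on $\Delta$. Let $Q_k$ be its leading form. Take $n=1$, $\bx_1=0$ and $y_1=1$. Let $\calH$ consist of the polynomials of degree at most $k$, with an inner product in which $1+Q_k$ is orthogonal to all polynomials vanishing at $0$. Then $h_0=1+Q_k$. The path $1+\eps^kQ(\bx/\eps)$ starts at $h_0$ and has zero residual, so $h_m=h_0$ and $G^{(m)}_\lambda=\hat f_\lambda$ for all $m$. The estimators therefore converge to $1+Q_k$, and (ii) fails.
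\end{proof}

\subsection{Proofs for Section~\ref{sec:cases}}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) In this range $1\le\tau_{m+1}\le c\eps^{-1/2}$. The theorems at order $m+1$ give $\|\hat f_\lambda^{(a)}-G_\lambda^{(m+1)}\|\le C\sqrt\eps$. By \eqref{eq:zb}, $\|G_\lambda^{(m+1)}-G_\lambda^{(m)}\|=\|a_{m+1}+z_{m+1}\|\ge c'/\tau_{m+1}$. The claim follows for $c$ small.

In (b) and (c) take $n=1$, $\bx_1=0$, $y_1=1$ and $\lambda=\eps^2$. Both examples satisfy (A1) and (A2) with $m=\gamma=1$. So $G^{(1)}_\lambda=g_{1,1}+O(\eps^2)$, and the estimator tends to $g_{1,1}$.

(b) Let $\calH$ consist of the functions $\beta_0+\beta_1x+\beta_2x^2$ on $\R$, with squared norm $\beta_0^2+(\beta_1-\beta_0)^2+\beta_2^2$. Let $\nu$ have mean $0$, variance $1$ and nonzero third moment. Then $g_{1,1}=1+x/2$. The normal equation in $\beta_0$ gives $\int r\,d\nu=O(\eps^2)$, so $\beta_0=1+O(\eps^2)$. The normal equation in $\beta_2$ gives
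\[
\beta_2=-\int u^2r\,d\nu=-\eps\beta_1\int u^3d\nu+O(\eps^2).
\]
Since $\beta_1\to1/2$, we get $|\beta_2|\ge c\eps$.

(c) Let $\calH$ consist of the functions $\beta_0(1+x_1x_3)+\beta_1x_1+\beta_2x_2$ of $(x_1,x_2,x_3)\in\R^3$, with squared norm $\beta_0^2+(\beta_1-2\beta_0)^2+(\beta_2-\beta_0)^2$. Let $\Delta=\{|u_1|\le1,\ |u_2|^q+|u_3|^q\le1\}$ and $q'=q/(q-1)$. By H\"older's inequality and the sign symmetries of $\Delta$,
\[
\eps^{-2}\calL(f)=\big(|\beta_0-1|/\eps+|\beta_1|+\|(\beta_2,\eps\beta_0)\|_{q'}\big)^2+\|f\|^2 .
\]
Also $N_1=|\beta_1|+|\beta_2|$, and the subgradient condition shows that $g_{1,1}$ has coefficients $(1,1,0)$.

The estimator has $\beta_1\to1$. It has $\beta_0=1$ for small $\eps$, since otherwise the derivative of $\eps^{-2}\calL$ in $\beta_0$ would have size at least $c/\eps$. Put $\psi=\|(\beta_2,\eps)\|_{q'}$ and $\psi'=\partial\psi/\partial\beta_2$. Stationarity in $\beta_1$ and $\beta_2$ gives $\beta_1+\psi=1+\psi/2$ and $(1+\psi/2)\psi'=1-\beta_2$. Hence $1-\psi'\le2\psi$. On the other hand,
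\[
\psi'\le\big(1-(\eps/\psi)^{q'}\big)^{1/q}\le1-(\eps/\psi)^{q'}/q .
\]
So $\psi^{1+q'}\ge\eps^{q'}/(2q)$. Since $q'/(1+q')=q/(2q-1)<1$, we get $|\beta_2|\ge\psi-\eps\ge c\,\eps^{q/(2q-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The space $\calH$ consists of the functions $f=e^{-\|\bx\|^2/2}\sum_\alpha\beta_\alpha\bx^\alpha$ with $\|f\|^2=\sum_\alpha\alpha!\beta_\alpha^2<\infty$ \cite{SHS}. Finitely many derivatives at the data can be prescribed freely, so (A1) and (A2) hold for all $m$. By the Cauchy--Schwarz inequality, each $f$ is entire, with $|f(z)|\le\|f\|e^{\|\mathrm{Im}\,z\|^2}$. Let $Q_\ell$ be its Taylor polynomial of degree less than $\ell$ at a real point $\bx$. Cauchy's estimate with radius $\sqrt\ell$ on complex lines gives
\begin{equation}\label{eq:taylor}
|f(\bx+z)-Q_\ell(z)|\le2\|f\|\big(e\|z\|/\sqrt\ell\big)^\ell\qquad(z\in\mathbb C^p,\ \|z\|\le\sqrt\ell/2).
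\end{equation}

\emph{A flat interpolant.} For $d\ge1$, let $F_{i,d}$ be the Taylor polynomial of $e^{\|\bx\|^2/2}$ at $\bx_i$ of degree less than $d$, and put
\begin{gather*}
\Lambda_i(\bx)=\prod_{j\ne i}\frac{(\bx-\bx_j)^T(\bx_i-\bx_j)}{\|\bx_i-\bx_j\|^2},\qquad
\chi_d(t)=\sum_{j=d}^{2d-1}\binom{2d-1}jt^j(1-t)^{2d-1-j},\\
\phi_d(\bx)=e^{-\|\bx\|^2/2}\sum_iy_i\,\chi_d(\Lambda_i(\bx))F_{i,d}(\bx).
\end{gather*}
We have $\Lambda_i(\bx_j)=\delta_{ij}$. Also $\chi_d$ vanishes to order $d$ at $0$, and $1-\chi_d$ vanishes to order $d$ at $1$. So $\phi_d-y_i$ vanishes to order $d$ at $\bx_i$. The polynomial factor of $\phi_d$ has degree at most $2nd$ and is bounded by $C^d$ on any fixed complex ball. Its coefficients are therefore at most $C^d$. The norm formula and the Schwarz lemma now give, with $C$ independent of $d$,
\begin{equation}\label{eq:phi}
\|\phi_d\|\le C^dd^{nd},\qquad\|A_\eps\phi_d-y\|\le(C\eps)^d .
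\end{equation}

(a) Put $\lambda_d=\eps^{2d}d^{-2nd}$. If $\lambda>\lambda_{k+1}$, then $\lambda\ge\eps^{2k+4}$ for small $\eps$, and part (c) of Theorems~\ref{thm:aug} and~\ref{thm:adv} applies with $m=k+1$. Otherwise choose $d\ge k+1$ with $\lambda_{d+1}<\lambda\le\lambda_d$. The constants below do not depend on $d$. Comparing $f=\hat f_\lambda^{(a)}$ with $\phi_d$ and with $0$ gives
\[
\|A_\eps f-y\|\le(C\eps)^d,\qquad\|f\|\le C\lambda^{-1/2}\le C\eps^{-d-1}(d+1)^{n(d+1)} .
\]
Apply \eqref{eq:taylor} at $\bx_i$ with $\ell=2n(d+1)$ and $z=\eps u$, $u\in\Delta$. The remainder is at most $(C\eps)^d$. So the polynomial $u\mapsto Q_\ell(\eps u)-y_i$ has $L^2$ norm at most $(C\eps)^d$ on a fixed cube inside the ball contained in $\Delta$. Expansion in tensor Legendre polynomials shows that its coefficients are at most $C^\ell$ times this norm. Since $\ell\le4nd$, we get $\eps^{|\alpha|}|\partial^\alpha f(\bx_i)|/\alpha!\le(C\eps)^d\le(C\eps)^{k+1}$ for $1\le|\alpha|\le k$. This proves (a).

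(b) The estimator tends to $h_k$ in $\calH$, and hence uniformly together with its gradient. It suffices to prove the three bounds for $h_k$. The constants below do not depend on $k$.

The entire function $\Phi(t)=h_k(\bx_1+t(\bx_2-\bx_1))-y_1$ vanishes to order $k+1$ at $0$, and $\Phi(1)=y_2-y_1$. By the maximum principle,
\begin{equation}\label{eq:schwarz}
\max_{|t|=R}|\Phi(t)|\ge R^{k+1}|y_2-y_1|\qquad(R\ge1).
\end{equation}
The left side is at most $\|h_k\|e^{CR^2}+|y_1|$. Taking $R=\sqrt k$ gives $\|h_k\|\ge(ck)^{k/2}$ for large $k$.

Let $Q$ be the Taylor polynomial of $h_k-y_1$ at $\bx_1$ of degree less than $\ell=4nk$. We have $\|h_k\|\le\|\phi_{k+1}\|$. So \eqref{eq:phi} and \eqref{eq:taylor} show that $h_k-y_1-Q\to0$ as $k\to\infty$, uniformly on each fixed complex ball. By \eqref{eq:schwarz}, the restriction of $Q$ to the line $\bx_1+t(\bx_2-\bx_1)$ has modulus at least $c4^k$ somewhere on $|t|=4$.

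Bernstein's growth inequality \cite[Chapter 4]{DL} states that a polynomial of degree at most $\ell$, bounded by $1$ on $[-T,T]$, is bounded by $e^{\ell\beta}$ on the filled ellipse with semi-axes $T\cosh\beta$ and $T\sinh\beta$. Take $T=32n$ and $\beta=4/T$. This ellipse contains the circle $|t|=4$, and $\ell\beta=k/2$. Hence
\[
\max_{\mathcal S}|Q|\ge c(4/\sqrt e)^k\ge c\,(2.4)^k .
\]
Since $h_k(\bx_1)=y_1$, the mean value theorem gives $\Lip(h_k)\ge2^k$ for large $k$. Markov's inequality on a ball, $\max_{\mathcal S}\|\nabla Q\|\le C\ell^2\max_{\mathcal S}|Q|$, shows that $|Q|$ is at least half its maximum on a subset of $\mathcal S$ of volume at least $c\ell^{-2p}$. Thus $\|h_k-y_1\|_{L^2(\mathbb P)}\ge ck^{-p}(2.4)^k$, and $\MSE(h_k)\ge4^k$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sob}]
The Sobolev embedding $H^s\subset C^{m,\gamma}$ gives (A1), and $C_c^\infty\subset\calH$ gives (A2). For $\tau_m\ge\omega$, Theorems~\ref{thm:aug} and~\ref{thm:adv} bound the error by $C\sqrt\omega$. For $0\le\tau_m<\omega$, \eqref{eq:zb} gives $G_\lambda^{(m)}=h_m+O(\omega)$. It remains to show that $f=\hat f_\lambda^{(a)}$ tends to $h_m$ uniformly in this range.

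First, $C_c^\infty(\R^p\setminus\{\bx_1,\dots,\bx_n\})$ is dense in $J^\perp$. Indeed, a functional in $H^{-s}$ that annihilates these test functions is supported on the data, so it is a finite combination of derivatives of point masses. Localizing and taking Fourier transforms shows that the orders of these derivatives are less than $s-p/2$, hence at most $m$. So the functional annihilates $J^\perp$.

Fix $\eta\in(0,1)$ and a path $\sum_{l\le m}\eps^lf_l$ from $h_m$ with $\xi_0=\dots=\xi_m=0$. Choose $\tilde f_l\in C_c^\infty$ equal, near each $\bx_i$, to the Taylor polynomial of $f_l$ of degree $m-l$. By density we can also arrange $\|\tilde f_0-h_m\|\le\eta$. For small $\eps$, the function $\phi=\sum_l\eps^l\tilde f_l$ satisfies
\[
A_\eps\phi-y=\sum_{j\le m}\eps^j\xi_j=0,\qquad\|\phi\|\le\|h_m\|+2\eta .
\]
In particular the ridgeless estimator exists. Comparison with $\phi$ gives $\|f\|\le\|h_m\|+2\eta$ and $\rho\le C\sqrt\lambda\le C\eps^m\sqrt\omega$.

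The estimates \eqref{eq:r} and \eqref{eq:sigma} used only $\|f\|\le C$. They give $\sum_k\|v_k\|\le C\sqrt\omega$, and so $\ip f{h_m}=\|h_m\|^2+O(\sqrt\omega)$. Therefore
\[
\|f-h_m\|^2=\|f\|^2-\|h_m\|^2+O(\sqrt\omega)\le C(\eta+\sqrt\omega),
\]
with $C$ independent of $\eta$. Let $\eps\to0$ and then $\eta\to0$.
\end{proof}

\end{document}
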